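# Universality of Correlated Equilibrium Sets with Cumulative Prospect Theoretic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under expected utility, the correlated equilibria of a finite game form a convex polytope. Under cumulative prospect theory (CPT) they are known to form a possibly disconnected set. We determine which topological spaces occur. Fix CPT preferences for two players, with fixed reference points and at least one nonlinear probability weighting function. Then every nonempty compact polyhedron is homeomorphic to the entire set of CPT correlated equilibria of a two-player game, with the Nash equilibria at any prescribed nonempty finite set of points. The polyhedron also occurs as a retract throughout an open set of games. If a weighting function of one player is strictly convex or strictly concave on some interval, then games in which she has 13 strategies realize any two nested compact polyhedra as the Nash and correlated equilibria, apart from one extra isolated equilibrium. Finally, if the weighting function may depend on the set, every nonempty compact subset of a Euclidean space is homeomorphic to a set of CPT correlated equilibria.

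## 1 Introduction

Much of the appeal of correlated equilibrium (Aumann, 1974) comes from its geometry. When players maximize expected utility, the incentive constraints are linear and the equilibria form a convex polytope. People, however, weight probabilities nonlinearly, and cumulative prospect theory (Tversky and Kahneman, 1992) is the standard model of this behavior.

Keskin (2016) defined Nash and correlated equilibria for CPT players and showed that the correlated equilibria need not form a convex set. Phade and Anantharam (2017) asked how much of the classical geometry survives. They proved that the Nash equilibria of a nontrivial game still lie on the boundary of the correlated equilibrium set, extending a theorem of Nau, Gomez Canovas and Hansen (2004). They also showed that, with fixed reference points, the set is a convex polytope in $2\times2$ games, and they found a $3\times 3$ game in which it is disconnected. This leaves open which shapes are possible and how the Nash equilibria can sit inside them.

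The corresponding question for Nash equilibria under expected utility has been answered by universality theorems. Datta (2003) realized every real algebraic variety as the set of totally mixed equilibria of a three-player game. Levy (2016) and Vigeral and Viossat (2016) realized nonempty compact semialgebraic sets as projections of equilibrium sets. Balkenborg and Vermeulen (2014, 2019) realized them up to homeomorphism, first as components in the connected case and then as entire equilibrium sets. These results allow more than two players, and they rest on the nonlinear requirement that the players mix independently. Correlated equilibrium has no such requirement, and its geometric study under expected utility concerns faces and dimensions of polytopes (Brandenburg, Hollering and Portakal, 2022; Draisma, Hoyer and Portakal, 2026).

We show that probability weighting alone makes correlated equilibria universal, already with two players. Reference points are fixed throughout. If any weighting function differs from the identity, however slightly, every nonempty compact polyhedron occurs (section 4). For the usual parametric weighting functions nothing else occurs, so this is a complete classification. Under a mild curvature assumption, the Nash and correlated equilibria form an arbitrary polyhedral pair, apart from one isolated point, even when one player has only 13 strategies (section 5). If the weighting function is allowed to vary, the spaces that occur are exactly the nonempty compact subsets of Euclidean spaces (section 6).

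The starting point is the observation behind Keskin's example: two equilibria that share a strategy may have mixtures that are not equilibria (see also Phade and Anantharam, 2018, Example 3.1). The main difficulty is to control the *entire* equilibrium set. Strategies added to enforce constraints tend to create equilibria of their own, and the equilibrium guaranteed by the existence theorem has to become an ordinary point of the target space. Section 3 develops a construction that deals with both problems.

## 2 Preliminaries and main results

A *weighting function* is a continuous strictly increasing map of $[0,1]$ onto itself. Each player has a fixed reference point, a continuous strictly increasing value function $v$ that vanishes there, and weighting functions $w^+$ and $w^-$. We call these her *features*. The CPT value of a random outcome $Z$ is
$$\int_0^\infty w^+\big(\Pr[v(Z)>z]\big)\,dz-\int_0^\infty w^-\big(\Pr[v(Z)<-z]\big)\,dz .$$

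Let $\Gamma$ be a finite two-player game. The strategies $S_1$ of player 1 are *rows*, and the strategies $S_2$ of player 2 are *columns*. Given $\mu\in\Delta(S_1\times S_2)$, a strategy is *used* if it has positive marginal probability. Its *belief* is then the conditional distribution of the opponent's strategy. A strategy is *optimal* against a belief if it has the largest CPT value among that player's strategies.

**Definition 1** (Keskin, 2016). The distribution $\mu$ is a *CPT correlated equilibrium* if every used strategy is optimal against its belief. It is a *CPT Nash equilibrium* if it is also a product distribution.

We denote these sets by $C_{CPT}$ and $N_{CPT}$. Both are compact and nonempty. If all weighting functions are the identity, then $C_{CPT}$ is a convex polytope. In every other case we have the following. A *compact polyhedron* means a finite union of convex polytopes.

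**Theorem 1.** *Fix the features of both players, and suppose that at least one of the four weighting functions is not the identity. Let $X\subset\mathbb R^d$ be a nonempty compact polyhedron and let $F\subset X$ be finite and nonempty. There are a two-player game and a linear map $\mathbb R^{S_1\times S_2}\to\mathbb R^d$ that takes $C_{CPT}$ homeomorphically onto $X$ and takes $N_{CPT}$ onto $F$.*

For instance, $C_{CPT}$ can be a sphere, a Klein bottle, or a disc whose center is the only Nash equilibrium. In the last example the boundary theorem holds only because the disc has empty interior in the simplex. Under expected utility, a unique Nash equilibrium of a two-player game is always a vertex of the correlated equilibrium polytope (Evangelista and Raghavan, 1996).

**Corollary 1.** *Suppose in addition that the weighting functions are definable in an o-minimal expansion of the real field. Then the spaces homeomorphic to $C_{CPT}$ for some two-player game are exactly the nonempty compact polyhedra.*

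*Proof.* The set $C_{CPT}$ is compact and definable, so it can be triangulated (van den Dries, 1998, Chapter 8). Theorem 1 gives the converse. ∎

The real exponential field is o-minimal (Wilkie, 1996), so the corollary covers the weighting functions of Tversky and Kahneman (1992) and of Prelec (1998).

The games in Theorem 1 contain ties, but their topological complexity survives when the ties are broken.

**Theorem 2.** *Under the hypothesis of Theorem 1, for every nonempty compact polyhedron $X$ there is a nonempty open set of two-player games of some fixed size, in each of which $C_{CPT}$ has a retract homeomorphic to $X$.*

In particular, each homology group of $X$ is a direct summand of the corresponding group of $C_{CPT}$ in all these games.

The next result prescribes both equilibrium sets and bounds the number of rows. Its hypothesis holds for every weighting function other than the identity that is twice continuously differentiable on $(0,1)$.

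**Theorem 3.** *Fix the features of both players, and suppose that a weighting function of player 1 is strictly convex or strictly concave on some interval. Let $Y\subset X$ be compact polyhedra with $X\ne\emptyset$. There is a game with 13 rows for which the pair $(C_{CPT},N_{CPT})$ is homeomorphic to $(X\sqcup\{*\},\,Y\sqcup\{*\})$.*

**Theorem 4.** *Let $X\subset\mathbb R^d$ be compact, let $x^0\in X$, and let $Y\subset X\setminus\{x^0\}$ be compact, possibly empty. There is a weighting function $w$ with the following property. If $w_1^+=w$, then, whatever the other features, there is a two-player game for which $(C_{CPT},N_{CPT})$ is homeomorphic to $(X,\,Y\cup\{x^0\})$. The size of the game is bounded in terms of $d$.*

Thus, over all CPT preferences, a space is homeomorphic to some $C_{CPT}$ if and only if it is homeomorphic to a nonempty compact subset of a Euclidean space.

We now fix a normalization. Suppose that all outcomes of a player are gains, and let $\xi$ be the vector of values of one of her strategies. Write $\xi=\beta_0+\sum_k\beta_k\mathbf 1_{E_k}$, where the sets $E_k$ are nested and $\beta_k\ge0$ for $k\ge1$. The CPT value against a belief $p$ is
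$$V(\xi,p)=\beta_0+\sum_k\beta_k\,w\big(p(E_k)\big),\tag{1}$$
with $w=w^+$. If all her outcomes are losses, the same formula holds with $w(t)=1-w^-(1-t)$.

Positive affine changes of all her values preserve optimality, and the range of $v$ contains an interval on each side of $0$. We may therefore *prescribe arbitrary real payoff matrices and evaluate them by* (1). We write $w$ for the function of player 1 and $w_2$ for that of player 2. In Theorems 1 and 2 we may assume that $w$ is not the identity. In Theorem 3 we may assume that $w$ has the stated curvature. Nothing is assumed about $w_2$.

We use three consequences of (1).

- The value is continuous and depends only on the law $Q$ of $\xi$ under $p$. We also write it as $V(Q)$.
- The value strictly increases when positive probability is moved to a strictly higher payoff.
- If $\xi$ is fixed on a set $E$ and equals $-M$ elsewhere, then $V(\xi,p)\to-\infty$ as $M\to\infty$, uniformly over beliefs with $p(E)$ bounded away from $1$.

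## 3 Framed games

For $0<\theta<1$, let $P_\theta$ be the lottery that pays $1-w(\theta)$ with probability $\theta$ and $-w(\theta)$ otherwise. Then $V(P_\theta)=0$.

Phade and Anantharam (2020) proved that CPT preferences satisfy betweenness only if they conform to expected utility. We need a failure of betweenness along a whole segment, with a binary lottery at one end.

**Lemma 1.** *If $w$ is not the identity, there are $\theta\in(0,1)$ and a finite lottery $Q$ such that $V(Q)=0$ and $V((1-s)P_\theta+sQ)\neq0$ for $0<s<1$.*

*Proof.* Let $R_s=(1-s)P_\theta+s\delta_0$, where $\delta_0$ pays $0$ surely. By (1),
$$V(R_s)=w(\theta)\big[w(\theta+s(1-\theta))-w(\theta)\big]+(1-w(\theta))\big[w(\theta-s\theta)-w(\theta)\big].$$
Suppose that $w(t)<t$ on an open interval $I$. We claim that there are $\theta\in I$ and $\lambda>0$ with
$$w(\theta+z)-w(\theta)\le\lambda z+o(|z|)\qquad(z\to0).$$
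If $w$ is convex on $I$, take a point of differentiability. The derivative there is positive because $w$ is convex and strictly increasing. Otherwise $w$ exceeds one of its chords in $I$. Let $\lambda$ be the slope of that chord, and let $\theta$ maximize $w(t)-\lambda t$ between its endpoints. This proves the claim.

It follows that $V(R_s)\le\lambda s(w(\theta)-\theta)+o(s)<0$ for small $s>0$. If instead $w(t)>t$ on an interval, the symmetric argument gives $V(R_s)>0$ for small $s>0$. Since $V(R_1)=0$, the function $V(R_s)$ has a first positive zero $s_0$. Take $Q=R_{s_0}$, and note that $(1-s)P_\theta+sQ=R_{ss_0}$. ∎

The next lemma lets us prescribe the beliefs of player 2. It uses the quadratic scoring rule (Brier, 1950) in weighted coordinates.

**Lemma 2.** *Let $S_1$ contain a set $A$ and two further rows $a,a'$. For each $b$ in a finite set $B$, let $q^b\in\Delta(S_1)$ satisfy $q^b(A)>0$. There are a set of columns $S_2=\{c,c'\}\cup B\cup B'$ and payoffs for player 2 such that:*

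1. *a column $b\in B$ is optimal against $q$ if and only if $q=q^b$;*
2. *if $q(A)=0$, then no column in $B\cup B'$ is optimal, $c$ is optimal if and only if $q(a)\ge\frac12$, and $c'$ is optimal if and only if $q(a)\le\frac12$.*

*Proof.* Number the rows, starting with those in $A$ and then $a$. Put $\ell_k(q)=w_2(q(\{1,\dots,k\}))$ for $1\le k<|S_1|$. The map $q\mapsto\ell(q)$ is injective.

Consider finitely many affine functions $f(\ell)=f_0+\sum_k f_k\ell_k$, and let $H_0$ bound all the $|f_k|$. By (1), the payoff vector $f_0+\sum_k(H_0+f_k)\mathbf 1_{\{1,\dots,k\}}$ has value $f(\ell)+H_0\sum_k\ell_k$. The last term is common to all of them. So we may specify columns by arbitrary affine functions of $\ell$.

Write $\ell^b=\ell(q^b)$. Assign to $b\in B$ the function
$$f_b(\ell)=2\langle\ell^b,\ell\rangle-|\ell^b|^2=|\ell|^2-|\ell-\ell^b|^2 .$$
Let $B'$ consist of the functions $f_b\pm\epsilon(\ell_k-\ell^b_k)$ for all $b$ and $k$, where $\epsilon>0$ is smaller than every nonzero $|\ell^b-\ell^{b'}|^2$. Then $b$ is best in $B\cup B'$ exactly when $\ell=\ell^b$. Finally put
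$$f_{c'}=H-H'\ell_{|A|},\qquad f_c=f_{c'}+\ell_{|A|+1}-w_2(\tfrac12).$$
Choose $H$ to exceed all the earlier functions on the unit cube. Since $\ell^b_{|A|}>0$, we can then choose $H'$ so that $f_c$ and $f_{c'}$ are negative at every $\ell^b$. Both assertions follow. ∎

**Definition 2.** A game is *framed*, with parameter $\theta$, if it has the following form.

- The rows are partitioned as $\{a,a'\}\cup A\cup A'$.
- The columns and the payoffs of player 2 come from Lemma 2, with every $q^b$ supported on $A\cup\{a\}$.
- One of $a,a'$ is *safe* and pays $0$ in every column. The other is *risky*. In the columns $c,c'$ it pays the two outcomes of $P_\theta$, placed so that $a$ is better than $a'$ against $c'$ and worse against $c$.
- The rows in $A\cup A'$ pay negative amounts outside $B$.

The payoffs of the risky row in $B'$ will not matter. Because of the safe row, every used row in an equilibrium has value at least $0$ against its belief.

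Let $p^0$ be the distribution on $\{c,c'\}$ under which the risky row has law $P_\theta$. Let $\mu^0$ be the product of $p^0$ with the uniform distribution on $\{a,a'\}$. The *advantage* of $a$ is its value minus that of $a'$. If the risky row has law $Q$ under $p\in\Delta(B)$, then the advantage against $(1-s)p^0+sp$ is
$$G_Q(s)=\pm V\big((1-s)P_\theta+sQ\big),$$
with the plus sign if $a$ is risky and the minus sign if $a$ is safe.

**Lemma 3.** *Let $\mu$ be a CPT correlated equilibrium of a framed game.*

1. *Each column $b\in B$ of $\mu$ is a multiple of $q^b$, and no row in $A'$ is used.*
2. *Suppose that the rows in $A$ have no mass outside $B$. Write the restriction of row $a$ to $B$ as $tp$, with $t\ge0$ and $p\in\Delta(B)$. If $t>0$, let $Q$ be the law of the risky row under $p$, and suppose that $G_Q\le0$ on $[0,1]$. Then the restriction of $\mu$ to the columns outside $B$ is $\lambda\mu^0$ for some $\lambda\geq 0$. Moreover, if $t>0$, then*
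$$G_Q\Big(\frac{t}{t+\lambda/2}\Big)=0 .$$

*Conversely, suppose that a distribution equals $\lambda\mu^0$ outside $B$ and that each column $b\in B$ is a multiple of $q^b$. Then all its used columns are optimal, and so is $a'$ if it is used.*

*Proof.* The first assertion of part 1 is Lemma 2(1). A used row in $A'$ would therefore have all its mass outside $B$, and hence a negative value.

In part 2, the columns outside $B$ have mass only in the rows $a,a'$. By Lemma 2(2), no column in $B'$ is used, and
$$\mu(a,c)\ge\mu(a',c),\qquad \mu(a',c')\ge\mu(a,c').$$
Put $\omega=p^0(c)/p^0(c')$. Moving probability from $c'$ to $c$ strictly lowers the advantage of $a$. Row $a'$ has mass only in $c,c'$, so its constraint gives $\mu(a',c)\ge\omega\mu(a',c')$. Hence
$$\mu(a,c)\ge\mu(a',c)\ge\omega\,\mu(a',c')\ge\omega\,\mu(a,c').\tag{2}$$

Suppose that one of these inequalities is strict. Then the belief of $a$ is obtained from some $(1-s)p^0+sp$ by moving positive probability from $c'$ to $c$. The advantage of $a$ against its own belief is therefore negative, a contradiction.

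So equality holds throughout (2), which says that the restriction is $\lambda\mu^0$. If $t>0$, the advantage of $a$ against its belief is now $G_Q(t/(t+\lambda/2))$. This number is nonnegative by optimality, so it is zero.

The converse follows from Lemma 2 and the fact that, against $p^0$, the rows $a,a'$ have value $0$ and all other rows have negative value. ∎

An *equation* is a condition $V(\xi,p)=0$ on $p\in\Delta(B)$. By (1), every condition
$$\sum_k\beta_k\,w(p(E_k))=\text{constant},$$
with $\beta_k\ge0$ and the $E_k$ nested, is an equation. Given equations $\xi_1,\dots,\xi_k$, their *equation rows* are $r_0,r_1,\dots,r_k$. On $B$ these pay $0,\xi_1,\dots,\xi_k$ respectively. Outside $B$ they pay $-M$, a number smaller than all their payoffs on $B$.

**Lemma 4.** *Suppose that $A$ contains the equation rows of a system with solution set $Z$, and that each $q^b$ gives equal positive weights to $a,r_0,\dots,r_k$. In any CPT correlated equilibrium, the equation rows have no mass outside $B$, and the rows $a,r_0,\dots,r_k$ have a common restriction $tp$ to $B$. If $t>0$, then $p\in Z$.*

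*Conversely, for $p\in Z$ each equation row has value $0$ against $p$, and value at most $0$ against any mixture of $p$ and $p^0$.*

*Proof.* The restrictions coincide by Lemma 3(1). If $t=0$, a used equation row would have value $-M$, so none is used.

Let $t>0$. Row $r_0$ has nonnegative value only if it has no mass outside $B$. Its belief is therefore $p$, and its optimality gives $V(\xi_i,p)\le0$ for all $i$. The belief of $r_i$ is $p$, possibly mixed with columns where $r_i$ pays strictly less. Its value must be nonnegative, so there is no such admixture and $V(\xi_i,p)=0$.

The converse follows from the same monotonicity. ∎

## 4 Polyhedra

*Proof of Theorem 1.* If $X$ is a point, a game with strictly dominant strategies suffices. Otherwise triangulate $X$ so that the points of $F$ are vertices. Subdivide barycentrically at least once, and until every simplex has diameter less than half that of $X$. The resulting complex $K$ is *flag*: a set of vertices spans a simplex whenever every two of them are adjacent. Also, every vertex has a non-neighbor.

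Label the vertices $0,\dots,n$ with $0\in F$, and let $\mathcal E$ be the set of non-adjacent pairs. Below, $e$ ranges over $\mathcal E$.

Take $\theta$ and $Q$ from Lemma 1, and write $P=P_\theta$. Let $a$ be risky if their mixtures have negative value, and safe if they have positive value. Then
$$G_Q(0)=G_Q(1)=0,\qquad G_Q<0\ \text{ on }(0,1).\tag{3}$$
Choose a full-support distribution $\pi$ on a set $J=\{1,\dots,|J|\}$, and functions $\xi_P,\xi_Q$ on $J$ with laws $P,Q$.

*The intended equilibria.* The set $A$ consists of a row $r_u$ for each vertex $u\ge1$ and a row $r_e$ for each $e$ with $0\notin e$. If $0\in e$, we put $r_e=a$.

For each $u\ge1$ we define a set of columns $B_u$, a distinguished column $z_u\in B_u$, a copy $B_{u,e}\subset B_u$ of $J$ for each $e\ni u$, and a nonnegative matrix $\nu^u$. Unlisted entries of $\nu^u$ are zero.

- If $u\in F$, let $B_u=\{(u,j):j\in J\}$, $z_u=(u,1)$ and $B_{u,e}=B_u$. Put $\nu^u(r,(u,j))=\pi_j$ for $r=r_u$ and for every $r=r_e$ with $e\ni u$.
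- If $u\notin F$, let $B_u$ consist of $z_u$ and the disjoint sets $B_{u,e}=\{(u,e,j):j\in J\}$ for $e\ni u$. Put
$$\nu^u(r_u,z_u)=1,\qquad \nu^u(r_u,(u,e,j))=j\pi_j,\qquad \nu^u(r_e,(u,e,j))=\pi_j .$$

Let $B$ be the disjoint union of the $B_u$, and put $\nu^0=\mu^0$. For $b\in B_u$, let $q^b$ be column $b$ of $\nu^u$, normalized. Let $p^u$ be row $r_u$ of $\nu^u$, normalized, and let $p^{u,e}$ be the copy of $\pi$ on $B_{u,e}$. Thus $p^{u,e}=p^u$ when $u\in F$.

*The payoffs of player 1.* For $u\ge1$, order $B_u$ with $z_u$ first, and let $E_1\subset E_2\subset\dots\subset B_u$ be all its nonempty initial segments. Put $\eta_k=\mathbf 1_{E_k}-w(p^u(E_k))$. Row $r_u$ pays
$$H\eta_1+\sum_k\eta_k .$$
Put the rows $r_u\pm\eta_k$ in $A'$, and call these, together with $r_u$, the *family of $u$*. For large $H$, all rows of the family pay negative amounts outside $z_u$. By (1):

- $r_u$ is best in its family only against $p^u$, where its value is $0$;
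- every row of the family has value at most $0$ against any $p$ with $p(E_k)\le p^u(E_k)$ for all $k$.

For $e=\{u,v\}$ with $1\le u<v$, define two rows. Row $g_e$ pays $\xi_P$ on $B_{u,e}$ and $\xi_Q$ on $B_{v,e}$. Row $o_e$ pays $0$ on both sets. Both pay $-M$ elsewhere. Let $r_e$ be $g_e$ if $a$ is risky and $o_e$ if $a$ is safe, and put the other row in $A'$.

Finally, the risky row pays $\xi_Q$ on each set $B_{v,\{0,v\}}$ and $-M$ on the rest of $B$.

Take $M$ so large that $-M$ is below all outcomes of $P$ and $Q$, and that $g_e$, $o_e$ and the risky row have negative value against $p^u$ for every $u\notin F$. The latter is possible because these rows pay $-M$ at $z_u$. Lemma 2 now completes the definition of a framed game.

We claim that $C_{CPT}$ consists exactly of the probability distributions of the form
$$\mu=\sum_{u=0}^n x_u\nu^u,\qquad x\ge0,\qquad x_ux_v=0\ \text{ for }\{u,v\}\in\mathcal E.\tag{4}$$

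*Every equilibrium has the form (4).* By Lemma 3(1), each column in $B_u$ is proportional to the corresponding column of $\nu^u$, which has a positive entry in row $r_u$. Row $r_u$ is either unused or has belief $p^u$. So it has no mass outside $B$, and the restriction of $\mu$ to $B$ is $\sum_{u\ge1}x_u\nu^u$ for some $x_u\ge0$.

Let $e=\{u,v\}$ with $1\le u<v$. The restriction of $r_e$ to $B$ is $x_up^{u,e}+x_vp^{v,e}$. If it is zero, then $r_e$ is unused, since otherwise its value would be $-M$. If it is nonzero, then $g_e$ has law $(1-s)P+sQ$ under its normalization, where $s=x_v/(x_u+x_v)$.

- If $r_e=g_e$, this law has value at most $0$, with equality only for $s\in\{0,1\}$. Mass outside $B$ would lower the value strictly. Since $r_e$ must have nonnegative value, there is no such mass and $s\in\{0,1\}$.
- If $r_e=o_e$, nonnegativity again excludes mass outside $B$. Optimality against $g_e$ then forces $s\in\{0,1\}$.

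In all cases $x_ux_v=0$, and no row in $A$ has mass outside $B$.

Row $a$ has mass $t=\sum_{\{0,v\}\in\mathcal E}x_v$ on $B$. If $t>0$, the risky row has law $Q$ under this part of row $a$. Lemma 3(2) and (3) show that the rest of $\mu$ is $x_0\mu^0$, with $x_0t=0$. This proves (4).

*Every distribution (4) is an equilibrium.* By Lemma 3, it remains to check the rows in $A$, and row $a$ when $t>0$. If $t=0$, row $a$ has belief $p^0$ and is optimal.

The support of $x$ is a simplex of $K$. Each belief to be checked is either some $p^u$ with $u\notin F$, or a mixture of vectors $p^{v,e'}$, at most one for each vertex $v$ of this simplex. Each used row has value $0$ against its own belief. We show that all rows have value at most $0$ against these beliefs.

Consider first the family of $u$. Either the belief gives no mass to $z_u$, or its restriction to $B_u$ is $\beta p^u$ with $\beta\le1$. In both cases the values are at most $0$.

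Now consider $g_e$, $o_e$ and the risky row. They have negative value against $p^u$ for $u\notin F$. The simplex contains at most one endpoint of $e$. So, under any of the other beliefs, the law of each of these rows is a mixture of the outcome $-M$ with just one of $P$, $Q$ and $\delta_0$. Its value is at most $0$. This proves the claim.

*Conclusion.* The matrices $\nu^u$ have disjoint supports, so their normalizations $\mu^u$ are linearly independent. By (4) and the flag property, $C_{CPT}$ is a geometric realization of $K$ with vertices $\mu^u$. Any linear map that sends each $\mu^u$ to the vertex $u$ of $X$ takes $C_{CPT}$ homeomorphically onto $X$.

If $x_u,x_v>0$ with $u\ge1$ and $v\ne u$, then the used row $r_u$ has no mass in the used columns of $\nu^v$. So $\mu$ is not a product. The vertex $\mu^u$ is a product if $u\in F$. It is not a product if $u\notin F$, because there is some $e\ni u$, and row $r_e$ has no mass at $z_u$. Hence $N_{CPT}$ is mapped onto $F$. ∎

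*Proof of Theorem 2.* Apply the construction to $X\sqcup\{*\}$ with $F=\{*\}$, and call the resulting game $\Gamma$. Its equilibrium set is $X'\sqcup\{\mu^0\}$, where $X'$ is a copy of $X$. Choose an open neighborhood $U$ of this polyhedron that retracts onto $X'$.

The set $C_{CPT}$ has closed graph as a function of the payoffs. Indeed, if $\mu_n\to\mu$, then the beliefs of all strategies used by $\mu$ converge. So $C_{CPT}\subset U$ for all games in some open neighborhood $\mathcal O$ of $\Gamma$.

We next make every equilibrium in $X'$ strict. No vertex $u\ge1$ lies in $F$, and this has three consequences for the beliefs that occur in $X'$.

- The vectors $q^b$ are distinct. By Lemma 2(1), column $b$ is strictly better against $q^b$ than every other column in $B$.
- Against the belief of a row in $A$, every other row in $A$ has negative value.
- All rows in $A\cup A'$ pay negative amounts on the support of any belief of $a$.

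For small $\epsilon>0$, add $\epsilon$ to player 2's payoffs in the columns $B$. Add $2\epsilon$ to player 1's payoffs in the rows $A$, and add $\epsilon$ in row $a$. The new game lies in $\mathcal O$. In it, every strategy used by a point of $X'$ is the unique optimal strategy against its belief.

The margin is uniform over $X'$. Each strategy other than $a$ has only finitely many beliefs, and those of $a$ lie in a compact set on which the margin is positive. Hence $X'\subset C_{CPT}\subset U$ for all games near the new one. The retraction of $U$ restricts to a retraction of $C_{CPT}$ onto $X'$. ∎

## 5 $13\times n$ games

The construction above uses a row for each pair of non-adjacent vertices. When $w$ is strictly curved on an interval, many constraints can be combined into a sum of terms of the same sign. Eight equations then suffice.

**Lemma 5.** *Let $w$ be strictly convex or strictly concave on $[\theta-\delta,\theta+\delta]\subset(0,1)$, and let $K$ be a flag complex on the vertices $1,\dots,n$. There are a finite set $B=\{\top\}\cup D\cup\{\bot\}$ and eight equations on $\Delta(B)$ whose solution set is homeomorphic to*
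$$|K|=\{x\in\Delta^{n-1}: x_ux_v=0\text{ whenever }u\ne v\text{ are non-adjacent}\}.$$
*The solution $p(x)$ corresponding to $x$ gives mass $\theta-\delta$ to $\top$ and mass $2\delta$ to $D$. For each $u$ there is an element $(u,0)\in D$ whose mass is a fixed positive multiple of $x_u$.*

*Proof.* Let $\kappa$ be the number of non-adjacent pairs, and put
$$D=\{(u,j):1\le u\le n,\ 0\le j\le2\kappa\}\cup\{z,\bar z\}.$$
The first two equations are $w(p(\top))=w(\theta-\delta)$ and $w(p(\{\top\}\cup D))=w(\theta+\delta)$.

Put $m=n\kappa+2$, and let $y=mp/(2\delta)$ on $D$, so that $y(D)=m$. Define $W(s)=w(\theta-\delta+2\delta s/m)$ for $s\in[0,m]$. Then
$$w\big(p(\{\top\}\cup E)\big)=W(y(E))\qquad\text{for }E\subset D.$$
So we may write the remaining equations in terms of $W$ and $y$.

*Two equations fix the masses of all parts of a partition.* Take a partition of $D$ into $m$ parts, and let $E_i$ be the union of the first $i$ parts. For $1\le i<m$, let $\lambda_i>0$ be the slope of a supporting line of $W$ at $i$. Impose
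$$\sum_{i=1}^{m-1}\frac{W(y(E_i))-W(i)}{\lambda_i}=0,\qquad
\sum_{i=1}^{m-1}\frac{W(y(D\setminus E_i))-W(m-i)}{\lambda_{m-i}}=0 .$$
If $W$ is strictly convex, the two terms with index $i$ are at least $y(E_i)-i$ and $i-y(E_i)$ respectively. Equality holds only if $y(E_i)=i$. If $W$ is strictly concave, the inequalities are reversed. Adding the two equations shows that they hold exactly when every part has $y$-mass $1$.

Apply this to two partitions, each with $m$ parts.

- The first has the parts $\{(u,0):1\le u\le n\}$, $\{z,\bar z\}$, and all pairs $\{(u,2i-1),(u,2i)\}$ with $1\le i\le\kappa$.
- The second has the parts $\{(u,2\kappa):1\le u\le n\}$, $\{z,\bar z\}$, and all pairs $\{(u,2i-2),(u,2i-1)\}$ with $1\le i\le\kappa$.

The solutions of the first six equations are now parametrized by $x\in\Delta^{n-1}$ and $\zeta\in[0,1]$, through
$$y(u,2i)=x_u,\qquad y(u,2i-1)=1-x_u,\qquad y(z)=\zeta,\qquad y(\bar z)=1-\zeta .$$

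*Two more equations cut out $|K|$.* Let $\{u_i,v_i\}$ be the $i$th non-adjacent pair. List the quadruples
$$(v_i,2i-1),\quad(u_i,2i),\quad(v_i,2i),\quad(u_i,2i-1)$$
for $i=1,\dots,\kappa$, followed by $z$. Each quadruple has mass $2$. With $j_i=2i-1$, the initial segments that end at the first three entries of the $i$th quadruple have masses
$$j_i-x_{v_i},\qquad j_i-x_{v_i}+x_{u_i},\qquad j_i+x_{u_i}.$$
The whole list has mass $2\kappa+\zeta$. Put $T(\zeta)=W(2\kappa+\zeta)-W(2\kappa+\frac12)$. Since initial segments are nested, the following are equations for any $H>0$:
$$\sum_i\big[W(j_i-x_{v_i}+x_{u_i})-W(j_i)\big]+H\,T(\zeta)=0,$$
$$\sum_i\big[W(j_i-x_{v_i})+W(j_i+x_{u_i})-2W(j_i)\big]+H\,T(\zeta)=0 .$$

For large $H$, the first has a unique solution $\zeta(x)\in(0,1)$ for every $x\in\Delta^{n-1}$, and this solution is continuous in $x$. Subtracting the first equation from the second gives
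$$\sum_i\Big(\big[W(j_i+x_{u_i})-W(j_i)\big]-\big[W(j_i-x_{v_i}+x_{u_i})-W(j_i-x_{v_i})\big]\Big)=0 .$$
The $i$th term vanishes if $x_{u_i}x_{v_i}=0$. Otherwise it is positive in the convex case and negative in the concave case. So the sum vanishes exactly on $|K|$. ∎

*Proof of Theorem 3.* Triangulate the pair $(X,Y)$ and subdivide barycentrically. We obtain a flag complex $K$ in which $Y$ is a full subcomplex. Thus $x\in|K|$ lies in $Y$ if and only if $x_u=0$ for all vertices $u\notin Y$. Apply Lemma 5, and put $B^*=\{(u,0):u\notin Y\}$.

Choose $\beta\in(0,1)$ with $(1-\beta)w(\theta-\delta)+\beta w(\theta+\delta)=w(\theta)$. On $B$, let the risky row pay
$$(1-\beta)\mathbf 1_{\{\top\}}+\beta\mathbf 1_{\{\top\}\cup D}-w(\theta).$$
It has the same law $Q$ under every $p(x)$, and
$$V\big((1-s)P_\theta+sQ\big)=(1-\beta)w(\theta-s\delta)+\beta w(\theta+s\delta)-w(\theta).$$
This function vanishes at $0$ and $1$, and it is strictly convex or strictly concave. We can therefore choose which of $a,a'$ is risky so that (3) holds.

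Let $A$ consist of the equation rows $r_0,\dots,r_8$ and one more row $h$, and let $A'=\{h'\}$. Together with $a$ and $a'$, this makes 13 rows.

On $B^*$, both $h$ and $h'$ pay a constant larger than every other payoff of player 1 there. Elsewhere $h$ pays $-M$ and $h'$ pays $-M+1$. Since $p(x)(B^*)\le2\delta<1$, we can choose $M>1$ so that both rows have negative value against every $p(x)$.

Put $R=\{a,r_0,\dots,r_8\}$. Let $q^b$ be uniform on $R$ for $b\notin B^*$, and uniform on $R\cup\{h\}$ for $b\in B^*$. This defines a framed game.

Let $\mu$ be an equilibrium. Row $h$ has no mass outside $B^*$, since otherwise $h'$ would be strictly better. By Lemma 4, Lemma 3(2) and (3), either $\mu=\mu^0$ or $\mu$ is supported on the columns $B$. In the second case $\mu$ is the normalization $\mu(x)$ of the following matrix, for some $x\in|K|$: every row in $R$ equals $p(x)$, and row $h$ is the restriction of $p(x)$ to $B^*$.

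Conversely, $\mu^0$ and all the $\mu(x)$ are equilibria. Against $p(x)$, the rows in $R\cup\{a'\}$ have value $0$ and the other two have negative value. Row $h$ is optimal against every belief supported on $B^*$. Lemma 3 covers the columns.

The map $x\mapsto\mu(x)$ is a homeomorphism onto a compact set that does not contain $\mu^0$. Since $h$ has no mass at $\top$, the distribution $\mu(x)$ is a product if and only if $h$ is unused. This happens exactly when $x\in Y$. ∎

## 6 Compact sets

To prove Theorem 4 we encode a computation in the graph of $w$. Encoding arithmetic in equilibrium conditions is familiar from the universality theorems for Nash equilibria. The operations available here are different, and we use two classical results on superpositions.

- **Kolmogorov (1957).** For $d\ge2$, every continuous real function on $[0,1]^d$ has the form $\sum_{i=1}^{2d+1}\chi_i\big(\sum_{j=1}^d\psi_{ij}(x_j)\big)$, with all $\chi_i$ and $\psi_{ij}$ continuous.
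- **Bary (1930).** Every continuous real function on a compact interval is a sum of three functions, each a composition of two absolutely continuous functions.

A *gate* is a condition $\sum_l\varphi_l(z_{i_l})=0$ with at most three terms. Its variables are distinct and range over $[0,1]$, and each $\varphi_l$ is continuous and strictly monotone.

**Lemma 6.** *Let $d\ge2$ and let $f:[0,1]^d\to[0,1]$ be continuous. There is a system of gates, in $x_1,\dots,x_d$ and auxiliary variables, whose solution set is the graph of a continuous map on $[0,1]^d$. One auxiliary variable equals $f(x)$. The numbers of gates and variables are bounded in terms of $d$.*

*Proof.* An absolutely continuous function on a compact interval is a difference of two continuous strictly increasing functions, which we extend to such functions on $\mathbb R$. By the two results above, $f$ can therefore be computed from $x$ in a number of steps bounded in terms of $d$. Each step either adds or subtracts two distinct earlier quantities, or applies a continuous strictly increasing function to one of them.

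Introduce a variable for the result of each step. The intermediate results are bounded, so we can rescale them affinely to lie in $[0,1]$. Each step is then a gate that determines its new variable uniquely and continuously. ∎

*Proof of Theorem 4.* We may assume that $d\ge2$ and $X\subset[0,1]^d$. Define
$$\sigma(x)=\frac{|x-x^0|}{|x-x^0|+\operatorname{dist}(x,Y)},$$
where the distance to the empty set is taken to be $1$. This function is continuous, vanishes only at $x^0$, and equals $1$ exactly on $Y$.

We will arrange that the equilibrium representing $x$ mixes in $\mu^0$ in a proportion determined by $\sigma(x)$. This allows $\mu^0$ to be a point of $X$ with an arbitrary neighborhood.

*A function with a prescribed double zero.* Put $(\beta_1,\beta_2,\beta_3)=(1,3,3)$ and $\alpha^0=(-3,-1,2)$, and define
$$\Psi(\alpha)=\Big(\sum_k\beta_k\alpha_k,\ \sum_k\beta_k\alpha_k|\alpha_k|,\ \sum_k\beta_k\alpha_k^3\Big).$$
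Then $\Psi(\alpha^0)=(0,0,-6)$. The Jacobian at $\alpha^0$ is a scaled Vandermonde matrix in the distinct numbers $3,1,2$, so it is invertible.

By the inverse function theorem, for large $\Lambda$ there is a continuous map $\alpha:[0,1]\to\mathbb R^3$ with $|\alpha_k(\sigma)-\alpha_k^0|\le\frac12$ and
$$\Psi(\alpha(\sigma))=(-6\sigma^2/\Lambda^2,\ 12\sigma/\Lambda,\ -6).$$
The function $\phi(t)=\Lambda^2t+\Lambda t|t|+t^3$ is strictly increasing, and for $s\ge0$,
$$\sum_k\beta_k\,\phi\big(s\alpha_k(\sigma)\big)=-6s(s-\sigma)^2.\tag{5}$$

*The gates.* Apply Lemma 6, with common inputs and separate auxiliary variables, to the four functions
$$f_0(x)=\min\{1,\operatorname{dist}(x,X)\},\qquad f_k(x)=\alpha_k(\sigma(x))-\alpha_k^0+\tfrac12\quad(k=1,2,3).$$
Add the gate that sets the output $f_0$ equal to $0$. The solution set of the resulting system is the graph of a continuous map on $X$.

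Choose an integer $m$, bounded in terms of $d$, that is at least the number of variables and at least $7$ plus the total number of terms in all gates.

*The weighting function.* Call $[j,j+1]$ *slot $j$*, for $0\le j<m$. Give each term of each gate its own slot $j\ge7$. Define a continuous strictly increasing function $W$ on $[0,m]$, with $W(0)=0$, as follows.

- On $[0,7]$, put $W(\frac92+t)=W(\frac92)+\phi(t)$.
- On the slot $j$ of an increasing term $\varphi$, put $W(j+z)=\text{constant}+\varphi(z)$.
- On the slot $j$ of a decreasing term $\varphi$, put $W(j+1-z)=\text{constant}+\varphi(z)$.
- On the remaining slots, let $W$ have slope $1$.

The constants are determined by continuity. Put $w(t)=W(mt)/W(m)$ and $\theta=9/(2m)$.

*The equations.* Let $B$ be a disjoint union of $m$ sets, called *units*. Each variable $z_i$, including each input, has a unit $\{i^+,i^-\}$. The remaining units are singletons. For every unit $U$ impose the equation $w(p(U))=w(1/m)$. We can then write $p(i^+)=z_i/m$ and $p(i^-)=(1-z_i)/m$.

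Given a gate, assign the units bijectively to the slots so that the unit of each of its variables occupies the slot of the corresponding term. For the term $\varphi_l(z_{i_l})$ in slot $j$, let $E_l$ be the union of the units in the slots before $j$, together with $i_l^+$ if $\varphi_l$ is increasing and $i_l^-$ if it is decreasing. These sets are nested, and
$$w(p(E_l))=\text{constant}+\varphi_l(z_{i_l})/W(m).$$
So the gate is an equation. The solution set of all these equations is $\{p(x):x\in X\}$, where $x\mapsto p(x)$ is continuous and injective.

*The game.* Assign the units to the slots once more, now with the outputs $f_1,f_2,f_3$ in slots $1,3,6$. Let $E_k$ be the union of the units before that of $f_k$, together with the element $i^+$ of the unit of $f_k$. Then $E_1\subset E_2\subset E_3$ and
$$p(x)(E_k)=\theta+\alpha_k(\sigma(x))/m .$$
Let $a$ be the risky row, paying $\frac17\sum_k\beta_k\mathbf 1_{E_k}-w(\theta)$ on $B$. Its largest and smallest payoffs there are the two outcomes of $P_\theta$. If $Q(x)$ is its law under $p(x)$, then (1) and (5) give
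$$G_{Q(x)}(s)=\frac17\sum_k\beta_k\Big[w\Big(\theta+\frac{s\,\alpha_k(\sigma(x))}m\Big)-w(\theta)\Big]
=-\frac{6\,s\,(s-\sigma(x))^2}{7\,W(m)}.\tag{6}$$

Let $A$ consist of the equation rows, let $A'$ be empty, and let every $q^b$ be uniform on $R=A\cup\{a\}$. This defines a framed game whose size is bounded in terms of $d$.

Let $\nu(x)$ be the matrix whose rows in $R$ all equal $p(x)$, and let $\mu(x)$ be the normalization of
$$2(1-\sigma(x))\,\mu^0+\sigma(x)\,\nu(x).$$
Note that $\mu(x^0)=\mu^0$.

By Lemmas 4 and 3(2), every equilibrium other than $\mu^0$ has the form $\lambda\mu^0+t\nu(x)$, with $t>0$ and $x\in X$. Moreover, (6) forces $t/(t+\lambda/2)=\sigma(x)$. So every equilibrium is some $\mu(x)$.

Conversely, each $\mu(x)$ is an equilibrium. A used equation row has belief $p(x)$. Against it, all equation rows and the safe row have value $0$, while $a$ has value $G_{Q(x)}(1)\le0$. Row $a$ has belief $(1-\sigma(x))p^0+\sigma(x)p(x)$. Its value there is $0$ by (6), and the other rows have value at most $0$ by Lemma 4. Lemma 3 covers $a'$ and the columns.

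The map $x\mapsto\mu(x)$ is continuous. It is injective, because $\mu(x)$ has mass on $B$ exactly when $x\ne x^0$, and in that case it determines $p(x)$. It is therefore a homeomorphism from $X$ onto $C_{CPT}$.

If $\sigma(x)\in\{0,1\}$, then $\mu(x)$ is a product. If $0<\sigma(x)<1$, the used rows $a'$ and $r_0$ have disjoint supports, so it is not. Hence $N_{CPT}$ corresponds to $Y\cup\{x^0\}$. ∎

## 7 Conclusions and future work

Among CPT preferences with fixed reference points, expected utility is the only case in which the correlated equilibrium sets of two-player games fail to include all nonempty compact polyhedra up to homeomorphism. The results extend to more players by adding players with strictly dominant strategies.

Three questions remain. Our constructions always produce an isolated Nash equilibrium, and we do not know which pairs $(C_{CPT},N_{CPT})$ occur without one. Theorem 2 gives a retract, and it would be interesting to obtain a homotopy equivalence on an open set of games. Finally, the number 13 in Theorem 3 is unlikely to be optimal, and we do not know whether two or three rows already allow correlated equilibrium sets of arbitrary complexity.
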